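# How Much Randomness Does It Take to Use Unreliable Predictions Safely?

Claude

*Autonomous unpublished manuscript*

**Keywords:** online algorithms, non-convex optimization, untrusted predictions, barely random algorithms

## Abstract

Rutten, Christianson, Mukherjee and Wierman found a threshold in smoothed online optimization with non-convex $\alpha$-polyhedral costs. For small $\delta$, no deterministic algorithm can stay within a factor $1+\delta$ of the cost of untrusted predictions and also have a finite competitive ratio. We ask how much randomness is needed to remove this threshold.

The answer is exactly $H^*(\alpha)$ bits, the entropy of a geometric distribution with ratio $\big(\frac{2-\alpha}{2+\alpha}\big)^2$. With any smaller entropy budget, a threshold remains. With any larger budget, including an unlimited one, the optimal competitive ratio is $\Theta(\delta^{-\kappa})$, where $(1+\kappa)^{1+\kappa}/\kappa^\kappa=2/\alpha$. The best previous randomized bounds were exponential in $1/\delta$.

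We also characterize the seed distributions that suffice for a given $\delta$. In particular, the deterministic threshold is $(\sqrt{2+\alpha}-\sqrt{2\alpha})^2$. Finally, we show that $\Theta(\delta^{-\kappa})$ is the optimal deterministic trade-off for convex $\alpha$-polyhedral costs in general normed spaces.

## 1 Introduction

We study a decision maker who, in round $t$, sees a hitting cost $f_t$ on a normed space and a suggested action $p_t$, selects $x_t$, and pays $f_t(x_t)+\|x_t-x_{t-1}\|$. The costs may be non-convex, but they grow with slope at least $\alpha$ away from their minimizers. The decision maker wants to be *consistent*, paying at most $1+\delta$ times the cost of the suggestions. It also wants to be *robust*, paying a bounded multiple of the offline optimum however poor the suggestions are.

Rutten et al. [10] showed that these goals can be incompatible for deterministic algorithms. They described an infeasible region of pairs $(\alpha,\delta)$ through a family of linear programs and computed it numerically. Randomized algorithms for general metrical task systems have no such region, although their robustness is exponential in $1/\delta$ [1, 6].

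Those algorithms place no limit on their randomness. An operator who must certify every trajectory that a system might follow would prefer a few trajectories, one of which is likely. This raises the question of where, between no randomness and unlimited randomness, the infeasible region disappears.

**Main contributions.** We make four contributions. Fix $0<\alpha<2$, and define

$$
\beta=\Big(\frac{2-\alpha}{2+\alpha}\Big)^2,\qquad
H^*=\log_2\frac1{1-\beta}+\frac{\beta}{1-\beta}\log_2\frac1\beta,\qquad
\delta^*=\big(\sqrt{2+\alpha}-\sqrt{2\alpha}\big)^2 .
$$

Let $\kappa>0$ be the unique solution of $(1+\kappa)^{1+\kappa}/\kappa^\kappa=2/\alpha$.

| $\alpha$ | $\delta^*$ | $H^*$ (bits) | $\kappa$ |
|---|---|---|---|
| 0.2 | 0.724 | 2.77 | 3.19 |
| 0.5 | 0.338 | 1.47 | 1 |
| 1 | 0.101 | 0.57 | 0.29 |

*First*, we determine the value of unlimited randomness. Our algorithm, *Adaptive Online Mixing* (AOM), is $(1+\delta)$-consistent and $O(\delta^{-\kappa})$-robust. This is optimal up to a factor depending only on $\alpha$ (Theorems 3.1 and 3.2).

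*Second*, we prove a sharp transition in the entropy of an algorithm's decisions (Theorem 3.3). Below $H^*$ bits, robustness is impossible for small $\delta$. Above $H^*$ bits, the optimal rate $\delta^{-\kappa}$ is already attainable.

*Third*, we decide exactly which seed distributions permit both guarantees (Theorem 3.4). For example, $k$ fair bits suffice if and only if $\delta>2^{-k}\delta^*$. The case $k=0$ gives the infeasible region of [10] in closed form. Near its boundary, the optimal deterministic robustness diverges as $\exp(\Theta((\delta-\delta^*)^{-1/2}))$ (Theorem 3.6).

*Fourth*, we show that convexity can replace randomness, but cannot improve the exponent $\kappa$ in general norms (Theorem 3.7).

## 2 Model Description

An input consists of a starting point $x_0$ in a normed space $X$, costs $f_t:X\to[0,\infty]$, and predictions $p_t\in X$, for $1\le t\le T$. The algorithm sees $(f_t,p_t)$ before choosing $x_t$ and does not know $T$. Each $f_t$ is *$\alpha$-polyhedral*: it has a finite minimum at a point $v_t$, and

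$$f_t(x)\ge f_t(v_t)+\alpha\|x-v_t\|\qquad\text{for all }x\in X.$$

We write $\mathrm{Alg}$, $\mathrm{Adv}$ and $\mathrm{Rob}$ for the total costs of $(x_t)$, $(p_t)$ and $(v_t)$, all started at $x_0$. We write $\mathrm{Opt}$ for the offline optimum.

Zhang et al. [11] proved that $\mathrm{Rob}\le\max\{1,2/\alpha\}\,\mathrm{Opt}$. Following the minimizers is therefore optimal when $\alpha\ge2$, and we assume $0<\alpha<2$ and $\delta>0$ throughout. Asymptotic notation treats $\alpha$ as fixed.

### 2.1 Defining Consistency and Robustness

Inputs are chosen independently of the algorithm's random choices.

**Definition 2.1.** An algorithm is **$(1+\delta)$-consistent** if $\mathbb E[\mathrm{Alg}]\le(1+\delta)\mathrm{Adv}$ on every input. It is **$\zeta$-robust** if $\mathbb E[\mathrm{Alg}]\le\zeta\,\mathrm{Opt}$ on every input, and **robust** if this holds for some finite $\zeta$.

This is the notion of consistency in [5, 6]. It is also the comparison made in the proofs of [10, Propositions C.1 and D.1], although the definition in [10] constrains only perfect predictions. Our upper bounds apply to that weaker definition as well. Our lower bounds are claimed only for Definition 2.1.

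### 2.2 Measuring Randomness

**Definition 2.2.** The **entropy** of an algorithm is the supremum, over inputs, of the Shannon entropy of $(x_1,\dots,x_T)$ in bits. For $H\in[0,\infty]$, let $R_H(\delta)$ be the infimum of those $\zeta$ for which every normed space admits a $(1+\delta)$-consistent, $\zeta$-robust algorithm of entropy at most $H$.

The definition allows random choices to be made at any time. By the Knuth–Yao theorem [8], an algorithm that flips at most $H$ fair coins in expectation has entropy at most $H$. Conversely, a distribution of entropy $H$ can be sampled with at most $H+2$ flips in expectation.

Let $\pi=(\pi_1\ge\pi_2\ge\cdots)$ be a finite or countable probability vector with positive entries. A **$\pi$-algorithm** draws one seed from $\pi$ and then acts deterministically. Its entropy is at most that of $\pi$.

### 2.3 Warmup: Predictions That Run Away

Our lower bounds use the following family of inputs from [10]. Let $X=\mathbb R$ and $1=x_0=p_0\le p_1\le\cdots$. The *escape input* has $f_t(0)=0$, $f_t(p_t)=\alpha p_t$, and $f_t=\infty$ elsewhere.

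**Lemma 2.3.** On an escape input, every $(1+\delta)$-consistent, $\zeta$-robust algorithm satisfies, for every $t$,

$$
\mathbb E\sum_{i=1}^t\Big(2p_{i-1}\mathbf 1\{x_{i-1}\ne0,\ x_i=0\}-\alpha p_i\mathbf 1\{x_i=0\}\Big)\le\delta\Big(p_t-1+\alpha\sum_{i=1}^tp_i\Big), \tag{1}
$$

$$p_t\Pr[x_t\ne0]\le\zeta. \tag{2}$$

The negative term in (1) explains why a little randomness goes far. Once some probability has reached the minimizer, it saves hitting cost in every round. Those savings pay for moving more probability, so the probability at the minimizer can grow geometrically.

## 3 Main Results

AOM follows the minimizer with probability $q_t$ and the prediction otherwise. It restricts $q_t$ to a closed set of *levels* $Q$, where $\{0,1\}\subseteq Q\subseteq[0,1]$. It keeps an account of unused consistency budget and always takes the highest level that it can afford.

If $f_t(p_t)=\infty$, we first replace $p_t$ by $v_t$. With $p_0=v_0=x_0$, put

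$$
d_t=\|p_t-v_t\|,\qquad g_t=\|v_t-v_{t-1}\|,\qquad h_t=f_t(p_t)-f_t(v_t),
$$
$$
a_t=\|p_t-p_{t-1}\|+h_t,\qquad e_t=a_t-g_t-d_t+d_{t-1}.
$$

> **Algorithm 1: Adaptive Online Mixing (AOM)**
>
> Draw $U$ uniformly from $(0,1]$. Set $q_0=1$ and $Z_0=0$. In round $t$:
>
> 1. Define $Z_t(q)=Z_{t-1}+\delta a_t+qe_t-2d_{t-1}(q-q_{t-1})_+$.
> 2. Set $q_t=\max\{q\in Q:Z_t(q)\ge0\}$ and $Z_t=Z_t(q_t)$.
> 3. Play $v_t$ if $U\le q_t$, and play $p_t$ otherwise.

The maximum exists because $Z_t(0)\ge0$. Suppose that $Q$ consists of $0$ and levels $1=\tau_0>\tau_1>\cdots$ that reach or tend to $0$. The decisions then depend only on which interval $(\tau_j,\tau_{j-1}]$ contains $U$. Thus the gaps of $Q$ are the seed probabilities.

### 3.1 Bounding Consistency and Robustness

Define

$$\Lambda(\delta)=\Big(1+\frac{2}{(2+\kappa)\delta}\Big)^{\kappa}.$$

**Theorem 3.1.** AOM is $(1+\delta)$-consistent for every $Q$. If $Q=[0,1]$, then for every input and every value of $U$,

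$$\mathrm{Alg}\le\frac{120(1+1/\kappa)}{\alpha^3}\,\Lambda(\delta)\,\mathrm{Opt}.$$

The robustness guarantee holds surely, so an unlucky draw cannot violate it. The same is true of every robustness guarantee below. With $Q=[0,1]$, the algorithm does not need to know $\alpha$. The proof is in Appendix B.

### 3.2 A Lower Bound

**Theorem 3.2.** Every $(1+\delta)$-consistent, $\zeta$-robust randomized algorithm on $\mathbb R$ has

$$\zeta\ge\frac{\alpha}{2e}\,\Lambda(2\delta).$$

Hence $R_\infty(\delta)=\Theta(\delta^{-\kappa})$ as $\delta\to0$. If instead $\delta$ is fixed and $\alpha\to0$, then $\kappa\sim2/(e\alpha)$ and $\Lambda(\delta)\to e^{2/\delta}$. This is the rate obtained in [1] without any growth assumption. The proof is in Appendix C.

### 3.3 Using Randomness Frugally

We now answer the question in the title.

**Theorem 3.3.** Fix an entropy budget $H$.

1. If $H<H^*$, then $R_H(\delta)=\infty$ for all sufficiently small $\delta$.
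2. If $H=H^*$, then $R_H(\delta)<\infty$ for all $\delta>0$.
3. If $H>H^*$, then $R_H(\delta)=\Theta(\delta^{-\kappa})$ for $0<\delta\le1$, with constants depending only on $\alpha$ and $H$.

In each of parts 2 and 3, a single seed distribution works for all $\delta$.

In particular, a bounded expected number of coin flips gives the optimal trade-off, regardless of $\delta$, $T$ and $X$. The reason is that the exponent is determined by the levels close to zero. These carry little probability, so they can be made very fine at little cost in entropy. The proof is in Appendix D.

### 3.4 Limitations of a Fixed Seed

**Theorem 3.4.** Let $\tau_j=\sum_{i>j}\pi_i$. Every normed space admits a robust, $(1+\delta)$-consistent $\pi$-algorithm if

$$(2-\alpha)\pi_j<\delta+\sqrt{8\alpha\pi_j(\delta+\tau_j)}\qquad\text{for every }j. \tag{3}$$

If (3) fails for some $j$, no such algorithm exists even on $\mathbb R$.

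**Corollary 3.5.** Robustness and $(1+\delta)$-consistency are jointly achievable with at most $k$ fair bits if and only if $\delta>2^{-k}\delta^*$. If the seed probabilities may be chosen freely, the least number of seed values needed is $\log(1/\delta)/\log(1/\beta)+O(1)$ as $\delta\to0$.

So the worst-case number of coin flips must grow as $\delta\to0$, although the expected number need not. For deterministic algorithms we can also describe the approach to the threshold.

**Theorem 3.6.** Let $s^*=2+\alpha+\delta^*$, which is less than $4$. As $\delta\downarrow\delta^*$,

$$\ln R_0(\delta)\sim\frac{\pi s^*\ln(4/s^*)}{(32\alpha(2+\alpha))^{1/4}}\cdot\frac1{\sqrt{\delta-\delta^*}}.$$

Here $\pi$ is the usual constant. In particular, the rate $2^{\tilde O(1/(\alpha\delta))}$ discussed in [10] does not describe deterministic algorithms near the boundary. These three results are proved in Appendix E.

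### 3.5 A Deterministic Algorithm for Convex Costs

**Theorem 3.7.** Suppose that the costs are also convex. Then the deterministic decisions $q_tv_t+(1-q_t)p_t$, computed with $Q=[0,1]$, satisfy both guarantees of Theorem 3.1. Conversely, the bound of Theorem 3.2 holds for convex costs in $\ell_1$, even for randomized algorithms.

Rutten et al. ask for the tight trade-off for convex costs in general dimension. For each fixed $\alpha$, in the worst case over normed spaces, it is therefore $\Theta(\delta^{-\kappa})$. The proof is in Appendix F.

## 4 Related Work

**Online Optimization with Untrusted Predictions.** The model and the threshold phenomenon come from [10]. We also borrow the escape inputs and the device of charging for the distance back to the prediction. For convex costs, Christianson, Handina and Wierman [5] obtain polynomial trade-offs, but their guarantee of consistency near one requires a diameter bound. Averaging a randomized algorithm to exploit convexity is standard [4].

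**Randomized Combination of Algorithms.** Antoniadis et al. [3] combine algorithms with an additive loss proportional to the diameter. The closest precursor of AOM is DART, due to Christianson, Shen and Wierman [6]. It uses the consistency budget to shift probability toward a robust algorithm. It loses a factor $2^{O(1/\delta)}$ in robustness, which is necessary for general metrical task systems. Ali [1] sharpens this factor to $e^{(2+o(1))/\delta}$, and also uses a running budget in a deterministic matching algorithm. AOM reinvests the savings earned at the minimizer, and polyhedral growth turns this into a polynomial rate.

**Barely Random Algorithms.** Reingold, Westbrook and Sleator [9] introduced online algorithms with a bounded number of random bits. Cosson and Massoulié [7] show that about $2\log_2 n$ bits preserve competitive ratios on $n$-point metrics up to a factor of two, with an additive constant allowed. Our spaces are unbounded and our guarantees have no additive term. Angelopoulos et al. [2] compare a random bit with an untrusted advice bit in online bidding. We know of no earlier exact entropy threshold for robustness.

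## 5 Concluding Remarks

The threshold for unreliable predictions disappears at exactly $H^*(\alpha)$ bits of entropy, and any larger budget is as good as unlimited randomness up to a constant factor. We have not determined the growth of $R_H(\delta)$ at the critical value $H=H^*$. We have also not optimized the factors depending on $\alpha$ in Theorems 3.1 and 3.2.

## Appendix A. Proof of Lemma 2.3

Consistency forces $x_i\in\{0,p_i\}$ almost surely. To *pin at $z$* means to append a final round whose prediction is $z$ and whose cost is zero at $z$ and infinite elsewhere.

Pin at $p_t$ after round $t$. The predictions then cost $p_t-1+\alpha\sum_{i=1}^tp_i$. Relative to them, a trajectory pays an extra $2p_{i-1}$ in movement for each visit to $0$ that begins in round $i$. It saves $\alpha p_i$ in each round $i$ spent at $0$. This gives (1).

Pin at $0$ instead. Then $\mathrm{Opt}\le1$, and the last round alone costs $p_t\Pr[x_t\neq0]$ in expectation. This gives (2). ∎

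## Appendix B. Proof of Theorem 3.1

We subtract $f_t(v_t)$ from each $f_t$. This does not change AOM, and guarantees with ratio at least one survive when the constants are added back. Thus $\mathrm{Adv}=\sum a_t$ and $\mathrm{Rob}=\sum g_t$.

### B.1 Proof of Consistency Bound

Let $\Phi_t$ be the algorithm's cost through round $t$ plus $\|x_t-p_t\|$. By the triangle inequality, $\Phi_t-\Phi_{t-1}$ is at most

- $a_t$, if $U>q_t$;
- $g_t+d_t-d_{t-1}=a_t-e_t$, if $U\le\min\{q_{t-1},q_t\}$;
- $g_t+d_t+d_{t-1}=a_t-e_t+2d_{t-1}$, if $q_{t-1}<U\le q_t$.

Therefore

$$\mathbb E[\Phi_t-\Phi_{t-1}]\le a_t-q_te_t+2d_{t-1}(q_t-q_{t-1})_+=(1+\delta)a_t-(Z_t-Z_{t-1}).$$

Summing and using $Z_T\ge0$ proves consistency. ∎

### B.2 Proof of Robustness Bound

Put $\gamma_t=2g_t/\alpha$ and $y_t=d_t-\gamma_t$. Since $d_t\le d_{t-1}+g_t+\|p_t-p_{t-1}\|$ and $h_t\ge\alpha d_t$,

$$e_t\ge h_t-2g_t\ge\alpha y_t,\qquad a_t\ge\alpha y_t,\qquad a_t\ge\alpha y_t+d_t-d_{t-1}. \tag{4}$$

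Call round $t$ *exposed* if $q_t<1$. In such a round $Z_t(1)<0$, so $e_t<2d_{t-1}(1-q_{t-1})$. Hence

$$\alpha d_t\le h_t\le2g_t+2d_{t-1}(1-q_{t-1}). \tag{5}$$

In all other rounds $x_t=v_t$. Consequently, for every $U$,

$$\mathrm{Alg}\le\mathrm{Rob}+\sum_{t\text{ exposed}}(2d_t+h_t)\le3\,\mathrm{Rob}+4\sum_{t\text{ exposed}}d_t.$$

If $y_t>0$, then $e_t>0$, so $Z_t(q_{t-1})\ge0$ and $q_t\ge q_{t-1}$. Since $q_0=1$, the exposed rounds split into intervals, called *phases*, with $y_t\le0$ in the first round and $y_t>0$ afterwards. Within a phase, $q_t$ is nondecreasing.

For a given phase, let $\Gamma$ be the sum of its $\gamma_t$. If every phase satisfies $\sum d_t\le K\Gamma$, then

$$\mathrm{Alg}\le\frac2\alpha\Big(3+\frac{8K}\alpha\Big)\mathrm{Opt}. \tag{6}$$

For $q\in Q\setminus\{1\}$, let $w(q)=\inf\{q'-q:q'\in Q,\ q'>q\}$, and write $w_t=w(q_t)$. In any round of a phase after the first, every level $q'>q_t$ has $Z_t(q')=Z_t+(q'-q_t)(e_t-2d_{t-1})<0$. Thus

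$$Z_t+w_te_t\le2w_td_{t-1}. \tag{7}$$

We state the main estimate for all sufficiently fine level sets, as Appendix D needs this generality. Let $C=(2+\kappa)/\alpha$.

**Lemma B.1.** Let $\mu\ge0$ and $\bar q\in(0,1]$ satisfy $2C\mu\bar q\le1$. Suppose that $w(q)\le\mu q^2$ for all $q\in Q\cap[0,\bar q)$. Then in every phase,

$$\sum_{t:\,q_t<\bar q}d_t\le2\Gamma\Big(1+\frac C\kappa\,e^{2C\mu\bar q\kappa}\Lambda(\delta)\Big).$$

*Proof.* These rounds form an initial segment $s,\dots,m$ of the phase, which we may assume is nonempty. Put $c=\delta(1+\kappa/2)$, $r_t=q_t+c$ and $\Delta_t=q_t-q_{t-1}$. For $s<t\le m$, inequality (7) and $Z_{t-1}\ge0$ give

$$\delta a_t+(q_t+w_t)e_t\le2d_{t-1}(\Delta_t+w_t). \tag{8}$$

The left side is positive, so $d_{t-1}>0$. Let $z=y_t/d_{t-1}>0$. We bound $z$ in two ways.

First, use $a_t,e_t\ge\alpha y_t$ and $q_t+\delta\ge2r_t/(2+\kappa)$ in (8). Since $w_t/r_t\le\mu\bar q\le1/(2C)$, we get

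$$z\le\frac{C(\Delta_t+w_t)}{r_t}\le\frac{C\Delta_t}{r_t}+\frac12. \tag{9}$$

Second, use $a_t\ge\alpha y_t+y_t-d_{t-1}$ in (8) and rearrange:

$$r_{t-1}\le(q_t+w_t+\delta)\Big(1-\frac{\alpha z}2\Big)+\frac{\kappa\delta}2\Big(1-\frac{z-1}\kappa\Big).$$

The two large brackets are tangent lines to the convex function $z^{-1/\kappa}$. The second is the tangent at $1$. By the definition of $\kappa$, the first is the tangent at $(1+1/\kappa)^\kappa$. Hence $r_{t-1}\le(r_t+w_t)z^{-1/\kappa}$, that is,

$$z\le(r_t/r_{t-1})^\kappa(1+w_t/r_t)^\kappa. \tag{10}$$

Define the increasing function $\psi(q)=(1+q/c)^\kappa e^{2C\mu\kappa q}\ge1$. We claim that $z\le\psi(q_t)/\psi(q_{t-1})$. This is immediate if $z\le1$. If $z>1$, then (9) gives $r_t\le2C\Delta_t$. So $w_t/r_t\le\mu r_t\le2C\mu\Delta_t$, and the claim follows from (10).

It follows that $d_t/\psi(q_t)\le d_{t-1}/\psi(q_{t-1})+\gamma_t$. Since $d_s\le\gamma_s$, we obtain $d_t\le\Gamma\psi(q_t)$ for $s\le t\le m$. Now multiply (9) by $d_{t-1}$ and sum:

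$$\sum_{t=s}^md_t\le\Gamma+\frac12\sum_{t=s}^md_t+C\Gamma e^{2C\mu\bar q\kappa}c^{-\kappa}\sum_{t=s+1}^m\frac{r_{t-1}^\kappa\Delta_t}{r_t}.$$

The last sum is at most $\int_c^{1+c}r^{\kappa-1}dr\le(1+c)^\kappa/\kappa$. Finally, $(1+1/c)^\kappa=\Lambda(\delta)$. ∎

For $Q=[0,1]$, take $\mu=0$ and $\bar q=1$. We may then use $K=6(1+1/\kappa)\Lambda(\delta)/\alpha$ in (6), which proves Theorem 3.1. ∎

## Appendix C. Proof of Theorem 3.2

Let $\lambda=1+1/\kappa$ and $\xi=\lambda^\kappa\in(1,e)$. Then $\alpha\xi/2=1/(1+\kappa)=1-1/\lambda$. Use the escape input $p_t=\xi^t$, and put

$$q_t=\Pr[x_t=0],\qquad c=\delta\,\frac{(1+\alpha)\xi-1}{\alpha\xi},\qquad r_t=q_t+c.$$

Here $q_0=0$ and $c=\delta(1+(\xi-1)(1+\kappa)/2)\le(2+\kappa)\delta$. In particular, $(1+1/c)^\kappa\ge\Lambda(2\delta)$.

The probability of moving to $0$ in round $i$ is at least $q_i-q_{i-1}$. So (1) implies, for every $t$,

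$$Y_t:=\sum_{i=1}^t\xi^{i-1}\Big(\frac{r_i}\lambda-r_{i-1}\Big)\le0. \tag{11}$$

The weights $(\lambda\xi)^{-(i-1)}$ are positive and decreasing. Summation by parts therefore gives

$$\lambda^{-t}r_t-r_0=\sum_{i=1}^t(\lambda\xi)^{-(i-1)}(Y_i-Y_{i-1})\le0.$$

Thus $r_t\le c\lambda^t$.

If $1+1/c<\lambda$, the claimed bound is less than one and there is nothing to prove. Otherwise choose $t\ge0$ with $\lambda^{t+1}\le1+1/c<\lambda^{t+2}$. Then

$$1-q_t\ge(1+c)(1-1/\lambda)\ge\alpha\xi/2,\qquad p_t\ge(1+1/c)^\kappa/\xi^2.$$

By (2), $\zeta\ge\alpha\Lambda(2\delta)/(2\xi)\ge\alpha\Lambda(2\delta)/(2e)$. ∎

## Appendix D. Proof of Theorem 3.3

### D.1 Below the Critical Entropy

Consider any robust, $(1+\delta)$-consistent algorithm on the escape input $p_t=u^{-t}$, where $u=(2+\alpha)/4$. Let $\sigma$ be the first round in which it plays $0$. Put $m_t=\Pr[\sigma=t]$ and $F_t=\Pr[\sigma\le t]$. By (2), $F_t\to1$.

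In (1), a trajectory with $\sigma=t$ contributes $(2u-\alpha)p_t$. One with $\sigma<t$ contributes at least $-\alpha\sum_{i=1}^tp_i$, and all others contribute zero. Since $\sum_{i=1}^tp_i\le p_t/(1-u)$,

$$\frac{2-\alpha}2\,m_t\le\delta+\frac{4\alpha(\delta+F_{t-1})}{2-\alpha}.$$

Let $\varepsilon=\delta(2+3\alpha)/(4\alpha)$. Using $1/\beta-1=8\alpha/(2-\alpha)^2$, we can rewrite the inequality as

$$m_t\le(1-\beta)(F_t+\varepsilon).$$

Take any rounds $t_1>\dots>t_j$, and let $M_i=m_{t_1}+\dots+m_{t_i}$. Since $F_{t_i}\le1-M_{i-1}$, we have $1+\varepsilon-M_i\ge\beta(1+\varepsilon-M_{i-1})$. Hence any $j$ values of $\sigma$ have total probability at most

$$\min\{1,(1+\varepsilon)(1-\beta^j)\}. \tag{12}$$

Let $\nu$ be the probability vector with partial sums (12), and let $(\hat m_j)$ list the $m_t$ in nonincreasing order. Then $\hat m$ stochastically dominates $\nu$, and $\log_2(1/\hat m_j)$ is nondecreasing in $j$. Together with Gibbs' inequality, this gives

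$$H(\sigma)=\sum_j\hat m_j\log_2\frac1{\hat m_j}\ge\sum_j\nu_j\log_2\frac1{\hat m_j}\ge H(\nu).$$

The variable $\min\{\sigma,T+1\}$ is a function of the first $T$ decisions, and its entropy tends to $H(\sigma)$. So the algorithm has entropy at least $H(\nu)$.

As $\delta\to0$, $\nu_j\to(1-\beta)\beta^{j-1}$ for each $j$. Fatou's lemma gives $\liminf H(\nu)\ge H^*$, which proves part 1. ∎

### D.2 Crossing a Gap Between Levels

The next lemma uses the oscillation of a recurrence with complex roots, an idea familiar from online search and bidding.

**Lemma D.1.** Let $A,B>0$ satisfy $(2-A)^2<8B$. Let $\rho e^{\pm i\theta}$, with $0<\theta<\pi/2$, be the roots of $(A+B)x^2-(A+2)x+2$, and put $n=\lceil\pi/\theta\rceil-1$. Let $z_0=0$, $z_1,\dots,z_m\ge0$ and $S_i=z_1+\dots+z_i$. If $K_0\ge0$ and

$$Az_i+BS_i\le2z_{i-1}+K_0\qquad(1\le i\le m),$$

then $S_m\le K_0\,n^2\max\{1,\rho\}^n/(A+B)$.

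*Proof.* Set $S_i=0$ for $i\le0$. For every $i\le m$,

$$(A+B)S_i-(A+2)S_{i-1}+2S_{i-2}\le K_0.$$

The numbers $G_j=\rho^j\sin((j+1)\theta)/\sin\theta$ solve the homogeneous recurrence, with $G_{-1}=0$ and $G_0=1$. Moreover, $0<G_j\le(j+1)\rho^j$ for $0\le j<n$, and $G_n\le0$. Multiply the inequality for $i=m-j$ by $G_j$ and sum over $0\le j<n$:

$$(A+B)S_m-(A+B)G_nS_{m-n}+2G_{n-1}S_{m-n-1}\le K_0\sum_{j=0}^{n-1}G_j.$$

The second and third terms on the left are nonnegative, and the bound follows. ∎

We return to AOM and the notation of Appendix B.

**Lemma D.2.** Let $q\in Q\setminus\{1\}$ and $w=w(q)>0$. Suppose that, for some $\delta'\in[0,\delta]$,

$$(2-\alpha)w<\delta'+\sqrt{8\alpha w(\delta'+q)}. \tag{13}$$

Then there is a constant $K_q$, depending only on $\alpha,q,w,\delta'$, such that in every phase

$$\sum_{t:\,q_t=q}d_t\le K_q\Big(\Gamma+\sum_{t:\,q_t<q}d_t\Big).$$

*Proof.* Let $l,\dots,m$ be the rounds of the phase at level $q$, and let $D$ be the sum on the right. Then $d_l\le\Gamma+2D/\alpha$. This follows from $y_l\le0$ if $l$ starts the phase, and from (5) otherwise.

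For $l<t\le m$, the level does not change, so (4) gives

$$Z_t\ge\sum_{i=l+1}^t(\delta'a_i+qe_i)\ge\delta'(d_t-d_l)+\alpha(\delta'+q)\Big(\sum_{i=l+1}^td_i-\Gamma\Big).$$

Insert this and $e_t\ge\alpha(d_t-\Gamma)$ into (7), and divide by $w$. We obtain the recurrence of Lemma D.1 for $z_0=0$ and $z_i=d_{l+i}$, $i\ge1$, with

$$A=\alpha+\frac{\delta'}w,\qquad B=\frac{\alpha(\delta'+q)}w,\qquad K_0=(2+A+B)(d_l+\Gamma).$$

Condition (13) says that $A+\sqrt{8B}>2$, and it forces $B>0$. Replacing the coefficient $A$ on the left by $\min\{A,2\}$ preserves the recurrence inequality and ensures $(2-A)^2<8B$. Lemma D.1 completes the proof. ∎

Suppose that only finitely many levels lie in $[\bar q,1)$ and that each satisfies (13). Applying Lemma D.2 to them in increasing order gives, in every phase,

$$\Gamma+\sum_td_t\le\prod_{q\in Q\cap[\bar q,1)}(1+K_q)\cdot\Big(\Gamma+\sum_{t:\,q_t<\bar q}d_t\Big). \tag{14}$$

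In particular, taking $\bar q=0$ and using (6), AOM is robust whenever $Q$ is finite and all its levels below $1$ satisfy (13).

### D.3 At and Above the Critical Entropy

*Part 2.* Take $Q=\{0,\beta^J,\dots,\beta,1\}$, where $J$ is such that $\delta>\delta^*\beta^J$.

At a level $q=\beta^j$ with $j\ge1$, we have $w=8\alpha q/(2-\alpha)^2$. Thus $(2-\alpha)w=\sqrt{8\alpha wq}$, and (13) holds with $\delta'=\delta$.

At level $0$, condition (13) reads $2-\alpha<\delta/w+\sqrt{8\alpha\delta/w}$. Completing the square shows that this is equivalent to $\delta/w>\delta^*$, which holds because $w=\beta^J$.

So AOM is robust. Its decisions depend only on which interval $(\beta^j,\beta^{j-1}]$, $j\ge1$, contains $U$. This seed has entropy $H^*$.

*Part 3.* The lower bound is Theorem 3.2. For the upper bound, let $L=\lceil4C\rceil$, $b\in(\beta,1)$ and $\bar q=b^J$. Take

$$Q=\{b^j:0\le j\le J\}\cup\{\bar qL/i:i>L\}\cup\{0\}.$$

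Let $H_L<\infty$ be the entropy of the probability vector $\big(L/(i(i-1))\big)_{i>L}$. By the chain rule, the seed entropy is at most the entropy of a geometric distribution with ratio $b$, plus $\bar qH_L$. Choose $b$ close to $\beta$, and then $J$ large, so that this is at most $H$. Neither choice depends on $\delta$.

Put $\mu=2/(\bar qL)$, so that $2C\mu\bar q\le1$. We have $w(0)=0$. At $q=\bar qL/i$ with $i>L$,

$$w(q)=\frac{\bar qL}{i(i-1)}\le\mu q^2.$$

Lemma B.1 therefore bounds the sum of $d_t$ below level $\bar q$ by $O(\Lambda(\delta))\,\Gamma$.

Since $b>\beta$, each level $b^j$ with $1\le j\le J$ satisfies (13) with $\delta'=0$. The product in (14) is thus independent of $\delta$. By (6), the robustness is $O(\Lambda(\delta))=O(\delta^{-\kappa})$. ∎

## Appendix E. Proofs of Theorem 3.4, Corollary 3.5 and Theorem 3.6

*Proof of Theorem 3.4.* Assume (3). If $\pi$ is finite, take $Q=\{\tau_j:j\ge0\}$. Condition (13) at level $\tau_j$, with $\delta'=\delta$, is exactly (3). If $\pi$ is infinite, choose $N$ with $\tau_N\le\delta/2$ and take $Q=\{0,\tau_N,\dots,\tau_0\}$. Then (13) also holds at level $0$. In both cases AOM is a $\pi$-algorithm, and it is robust by (14).

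Now suppose that (3) fails at $j$. Set $u=1-\sqrt{\alpha(\delta+\tau_j)/(2\pi_j)}$. The failure of (3) is equivalent to

$$\pi_j(2u-\alpha)\ge\delta+\frac{\alpha(\delta+\tau_j)}{1-u}. \tag{15}$$

In particular, $\alpha/2<u<1$. Run a robust, consistent $\pi$-algorithm on the escape input $p_t=u^{-t}$. Suppose that $t$ is the first round in which one of the seeds $1,\dots,j$ plays $0$. Each of these seeds has probability at least $\pi_j$, and the other seeds have total probability $\tau_j$. Hence (1) gives

$$\pi_j(2u-\alpha)p_t\le\delta(p_t-1)+\alpha(\delta+\tau_j)\sum_{i=1}^tp_i<\Big(\delta+\frac{\alpha(\delta+\tau_j)}{1-u}\Big)p_t.$$

This contradicts (15). So these seeds never play $0$, which contradicts (2). ∎

*Proof of Corollary 3.5.* An algorithm with at most $k$ fair bits is a $\pi$-algorithm for the uniform distribution on $2^k$ values. The strongest condition in (3) is the one with $\tau_j=0$, and it is equivalent to $2^k\delta>\delta^*$.

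If the seed takes $N$ values, then $\sigma$ in Appendix D.1 takes at most $N$ values. So (12) forces $(1+\varepsilon)(1-\beta^N)\ge1$, and hence $\varepsilon\ge\beta^N$. Conversely, the construction for part 2 of Theorem 3.3 needs only $N$ values once $\delta>\delta^*\beta^{N-1}$. ∎

*Remark.* In the variables $p_s$, the linear program $L(t)$ of [10] maximizes $p_t-1+\alpha\sum_{i=1}^tp_i$ over nondecreasing sequences with $p_0=1$ and

$$(\alpha+\delta)p_s+\alpha\delta\sum_{i=1}^sp_i\le2p_{s-1}+\delta\qquad(1\le s\le t).$$

For $\delta>\delta^*$, Lemma D.1 with $A=\min\{\alpha+\delta,2\}$ bounds its value uniformly in $t$. For $\delta\le\delta^*$, inequality (15) with $\pi=(1)$ supplies an unbounded feasible sequence. For $0<\alpha<2$, the infeasible region of [10] is therefore exactly $\{\delta\le\delta^*\}$.

*Proof of Theorem 3.6.* Put $A=\alpha+\delta$ and $B=\alpha\delta$, and take $\rho,\theta$ from Lemma D.1:

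$$\rho^2=\frac2{A+B},\qquad\tan\theta=\frac{\sqrt{8B-(2-A)^2}}{2+A}.$$

At $\delta=\delta^*$ we have $A=2-\sqrt{8B}<2$ and $8(A+B)=(2+A)^2$. So $\rho\to4/s^*>1$ as $\delta\downarrow\delta^*$. Moreover,

$$8B-(2-A)^2=(\delta-\delta^*)\Big(\delta^*+\sqrt{32\alpha(2+\alpha)}-\delta\Big).$$

It thus suffices to prove that $\ln R_0(\delta)=(\pi/\theta)\ln\rho+O(\ln(1/\theta))$.

For the upper bound, run AOM with $Q=\{0,1\}$. The proof of Lemma D.2, with $q=0$, $w=1$ and $\delta'=\delta$, gives $K=O(\theta^{-2}\rho^{\pi/\theta})$ in (6).

For the lower bound, define $\varphi\in(0,\pi/2)$ by $\tan\varphi=\sin\theta/(\rho-\cos\theta)$, and set

$$p_t=\rho^t\,\frac{\sin(t\theta+\varphi)}{\sin\varphi},\qquad 0\le t\le N:=\Big\lfloor\frac{\pi-2\varphi}\theta\Big\rfloor.$$

The difference $p_t-p_{t-1}$ is a positive multiple of $\sin(t\theta+2\varphi)$, so the sequence is nondecreasing. Also $p_N\ge\rho^N$, because $\varphi\le N\theta+\varphi\le\pi-\varphi$. Since $\varphi\le\theta/(\rho-1)$, we have $N=\pi/\theta-O(1)$.

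The sequence has $p_0=1$ and $p_1=2/(A+B)$, and it solves the homogeneous recurrence of Lemma D.1. By induction, $Ap_t+B\sum_{i=1}^tp_i=2p_{t-1}$. Equivalently,

$$2p_{t-1}-\alpha p_t=\delta\Big(p_t+\alpha\sum_{i=1}^tp_i\Big).$$

A deterministic algorithm that first plays $0$ in a round $t\le N$ therefore violates (1). Hence $x_N=p_N$, and (2) gives $\zeta\ge\rho^N$. ∎

## Appendix F. Proof of Theorem 3.7

The point $q_tv_t+(1-q_t)p_t$ is the expectation of AOM's decision. The total cost is a convex function of the trajectory, so Jensen's inequality gives both upper bounds.

For the lower bound, take $\xi$ as in Appendix C. In $\ell_1$, let

$$p_t=(1,\ \xi-1,\ \dots,\ \xi^t-\xi^{t-1},\ 0,\dots),\qquad x_0=p_0.$$

Let $f_t(x)=\alpha\|x\|_1$ on the segment $[0,p_t]$, and let $f_t=\infty$ elsewhere. These costs, and the pinning costs, are convex and $\alpha$-polyhedral.

A consistent algorithm almost surely plays $x_t=(1-\chi_t)p_t$ for some $\chi_t\in[0,1]$, with $\chi_0=0$. In round $i$ it pays

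$$|\chi_i-\chi_{i-1}|\,\xi^{i-1}+(1-\chi_i)(\xi^i-\xi^{i-1}+\alpha\xi^i).$$

Pinning at $p_t$ adds $\chi_t\xi^t$. The total excess over the predictions is then

$$\sum_{i=1}^t\xi^{i-1}\big(2(\chi_i-\chi_{i-1})_+-\alpha\xi\chi_i\big).$$

Consistency therefore implies (11) with $q_i=\mathbb E\chi_i$. Pinning at $0$ gives $\zeta\ge(1-q_t)\xi^t$. These are the only two properties of the algorithm used in Appendix C, so the same bound follows. ∎
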